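# The Worst-Case Noise Error of Projected SIRT Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strongly the projected simultaneous iterative reconstruction technique (P-SIRT), which includes projected Landweber iteration, can amplify noise. Let the singular values of the weighted matrix lie in $[\sigma_-,\sigma_+]$, where $0\le\sigma_-<\sigma_+$. Let the relaxation parameters be nonincreasing and at most $2/(\sigma_+^2+\sigma_-^2)$, and let $\tau_k$ be the sum of the first $k$ of them. We prove that the worst-case amplification over all such matrices and all closed convex sets differs by at most $2.2/\sigma_+$ from $F(\sigma_-^2\tau_k)/\sigma_-$, where $F$ is the optimal function in Pinsker's inequality. For $\sigma_-=0$ this expression is read as $\sqrt{\tau_k/2}$. For the fixed parameter $1/\sigma_+^2$ we find the worst case exactly. Nonnegativity constraints attain the worst case asymptotically when $\sigma_+^2\tau_k\to\infty$ and $\sigma_-^2\tau_k$ has a finite limit.

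**Key words.** projected Landweber iteration, SIRT, semiconvergence, noise propagation, nonnegativity constraints, Pinsker's inequality

**AMS subject classifications.** 65F10, 65F22, 65R32

## 1. Introduction

Discretizing a linear inverse problem, such as image reconstruction from projections, produces a system

$$Ax\simeq b,\qquad b=\bar b+\delta b,\qquad A\in\mathbb R^{m\times n},\tag{1.1}$$

where $A$ is ill conditioned or rank deficient and the exact data $\bar b$ are contaminated by noise $\delta b$. Prior information often confines the solution to a closed convex set $\mathcal C$. The P-SIRT methods alternate a gradient step for a least squares functional, weighted by a matrix $M$, with a projection onto $\mathcal C$. They are stopped early because of semiconvergence [7]. The noise-free iterates $\bar x_k$ approach a solution, but the computed iterates $x_k$ drift away from them.

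Our subject is the size of the *noise error* $x_k-\bar x_k$. Let $\sigma_1$ and $\sigma_n$ be the extreme singular values of $M^{1/2}A$, and put $\delta=\|M^{1/2}\delta b\|$. For a fixed relaxation parameter $\lambda$, a result of Eicke [3] gives the bound $\lambda k\sigma_1\delta$. For full column rank, $\sigma_1>\sqrt2\sigma_n$, and nonincreasing parameters $\lambda_j\le2/(\sigma_1^2+\sigma_n^2)$, Elfving, Hansen, and Nikazad [4, Theorem 3.3] proved

$$\|x_k-\bar x_k\|\le\frac{\sigma_1\lambda_0}{\sigma_n\lambda_{k-1}}\cdot\frac{1-(1-\lambda_{k-1}\sigma_n^2)^k}{\sigma_n}\,\delta .\tag{1.2}$$

They noted that this may be pessimistic, and they treated rank-deficient problems by adding a regularization term. Related analyses cover unprojected SIRT [6] and Kaczmarz-type methods [5], [9], [12].

Square-root growth of the noise error is classical for unprojected Landweber iteration [7], and Matet et al. [11] proved it for the averaged iterates of a dual gradient method. For P-SIRT, the standard Fejér-type argument (see, e.g., Kaltenbacher and Huynh [10, section 2]) is easily adapted to give

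$$\|x_k-\bar x_k\|^2\le\delta^2\sum_{j<k}\frac{\lambda_j}{2-\lambda_j\sigma_1^2}\qquad(\lambda_j<2/\sigma_1^2).\tag{1.3}$$

We therefore do not regard the order $\sqrt k$ as new. However, (1.3) blows up as $\lambda_j\to2/\sigma_1^2$, and it gains nothing from $\sigma_n>0$. To our knowledge the best constant in (1.2) has not been determined.

Put $\tau_k=\sum_{j<k}\lambda_j$. Under the hypotheses of (1.2), Theorem 3.4 shows that the best constant $W_k$ satisfies

$$\Big|\,W_k-\frac{F(\sigma_n^2\tau_k)}{\sigma_n}\Big|\le\frac{2.2}{\sigma_1}\qquad\text{for every }k.\tag{1.4}$$

Here $F(s)\le\min\{1,\sqrt{s/2}\}$ is the largest total variation distance compatible with relative entropy $s$. Thus both factors $\sigma_1/\sigma_n$ and $\lambda_0/\lambda_{k-1}$ disappear, and the remaining leading term cannot be reduced. The theorem also covers the unmodified algorithm for rank-deficient matrices, where the leading term is $\sqrt{\tau_k/2}$. Nonmonotone parameters are allowed at the price of a term involving their total variation.

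Section 2 characterizes the possible noise errors. Section 3 contains the main theorem, the exact constant for $\lambda_j=1/\sigma_1^2$, and a bound that uses the spectral content of the noise. Section 4 treats nonnegativity constraints, and section 5 two known relaxation strategies. We write $\|\cdot\|$ for the 2-norm, $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, $K^\dagger$ for the pseudoinverse of $K$, and $\mathbf 1$ for a vector of ones.

## 2. Projected SIRT methods

*Algorithm P-SIRT.* Given a symmetric positive definite $M$, a nonempty closed convex set $\mathcal C$ with metric projection $P_{\mathcal C}$, and a vector $x_0$, compute

$$x_{j+1}=P_{\mathcal C}\big(x_j+\lambda_jA^TM(b-Ax_j)\big),\qquad j=0,1,\dots\tag{2.1}$$

The iterates $\bar x_j$ use $\bar b$ in place of $b$, with $\bar x_0=x_0$. Put

$$K=M^{1/2}A,\qquad B=K^TK,\qquad\varepsilon=M^{1/2}\delta b,\qquad\delta=\|\varepsilon\|,\qquad g=K^T\varepsilon .$$

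We fix numbers $0\le\sigma_-<\sigma_+$ and, unless stated otherwise, assume

$$\sigma_-\|x\|\le\|Kx\|\le\sigma_+\|x\|\quad\text{for all }x,\tag{2.2}$$

$$0<\lambda_j\le2/(\sigma_+^2+\sigma_-^2).\tag{2.3}$$

In particular $\lambda_j\sigma_-^2<1$ and $\|I-\lambda_jB\|\le1$. The choice $\sigma_-=0$ imposes no rank condition.

For given $\sigma_\pm$ and $\lambda_0,\dots,\lambda_{k-1}$, let $W_k$ be the smallest constant such that

$$\|x_k-\bar x_k\|\le W_k\,\delta$$

in all dimensions, for all $A,M$ satisfying (2.2), and for all $\mathcal C$, $x_0$, $\bar b$, and $\delta b$.

We call a sequence $e_0=0,e_1,\dots,e_k$ *admissible* for $(K,\varepsilon)$ if

$$\langle e_{j+1},e_{j+1}-v_j\rangle\le0,\qquad v_j=(I-\lambda_jB)e_j+\lambda_jg,\qquad0\le j<k.\tag{2.4}$$

The noise errors $e_j=x_j-\bar x_j$ are admissible, because $\|P_{\mathcal C}u-P_{\mathcal C}\bar u\|^2\le\langle P_{\mathcal C}u-P_{\mathcal C}\bar u,u-\bar u\rangle$. The bound (1.3) uses only the weaker fact $\|e_{j+1}\|\le\|v_j\|$. Indeed, with $\rho=\|Ke_j-\varepsilon\|$ one has $\|v_j\|^2\le\|e_j\|^2+2\lambda_j\delta\rho-\lambda_j(2-\lambda_j\sigma_1^2)\rho^2$, and one maximizes over $\rho$.

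Conversely, every admissible sequence is a noise error once two unknowns are added. Reducing a worst case to finitely many inequalities, and recovering a set as a convex hull, are ideas from performance estimation [2], [13]. Here two runs must share one set, and the extra unknowns serve to separate the iteration steps.

**Lemma 2.1.** *Assume (2.3), and let $e_0,\dots,e_k$ be admissible for an arbitrary pair $(K,\varepsilon)$. Take $A=\operatorname{diag}(K,\sigma_+,\sigma_-)$, $M=I$, $\bar b=0$, and $\delta b=(\varepsilon,0,0)$. Then there are a polytope $\mathcal C\ni0$ and $x_0\in\mathcal C$ such that $x_j-\bar x_j=(e_j,0,0)$ for $j\le k$.*

*Proof.* Put $a_j=1-\lambda_j\sigma_+^2$, $c_j=1-\lambda_j\sigma_-^2$, and $\Gamma_j=\operatorname{diag}(a_j,c_j)$. Then $-c_j\le a_j<c_j\le1$. Let $\mathcal H=\{(p,q):2p\ge q\}$ and $u=(1,2)$. We have $\Gamma_ju\notin\mathcal H$ and

$$P_{\mathcal H}\Gamma_ju=\tfrac15(a_j+4c_j)\,u,\qquad0<\tfrac15(a_j+4c_j)<1.$$

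Hence the iteration $\xi_{j+1}=P_{\mathcal H}\Gamma_j\xi_j$, $\xi_0=u$, produces distinct nonzero points with $\Gamma_j\xi_j\ne\xi_{j+1}$.

Let $\mathcal D\subset\mathcal H$ be a closed disc tangent to $\partial\mathcal H$ at $0$. As its radius tends to infinity, $P_{\mathcal D}\to P_{\mathcal H}$ uniformly on bounded sets. For a large disc, the points $\xi_0=P_{\mathcal D}u$ and $\xi_{j+1}=P_{\mathcal D}\Gamma_j\xi_j$, $j<k$, are therefore still distinct and nonzero, and $\nu_j=\Gamma_j\xi_j-\xi_{j+1}\neq0$. Strict convexity of $\mathcal D$ gives

$$\langle\nu_j,\xi-\xi_{j+1}\rangle<0\qquad\text{for }\xi\in\mathcal D\setminus\{\xi_{j+1}\}.\tag{2.5}$$

For $R>0$ put $\bar x_j=(0,R\xi_j)$ and $x_j=(e_j,R\xi_j)$. Let $\mathcal C$ be the convex hull of these points and $0$. The gradient steps from $\bar x_j$ and $x_j$ lead to $(0,R\Gamma_j\xi_j)$ and $(v_j,R\Gamma_j\xi_j)$. These project to $\bar x_{j+1}$ and $x_{j+1}$ provided that every generator $(y,R\xi)$ of $\mathcal C$ satisfies

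$$\langle\nu_j,\xi-\xi_{j+1}\rangle\le0,\qquad\langle v_j-e_{j+1},y-e_{j+1}\rangle+R^2\langle\nu_j,\xi-\xi_{j+1}\rangle\le0 .$$

If $\xi\ne\xi_{j+1}$, both inequalities follow from (2.5) for large $R$. If $\xi=\xi_{j+1}$, then $y\in\{0,e_{j+1}\}$, and they follow from (2.4). ∎

Consequently, $W_k$ is the supremum of $\|e_k\|$ over all admissible sequences with $\|\varepsilon\|=1$ and $K$ satisfying (2.2).

## 3. Analysis of the noise error for P-SIRT

### 3.1. The growth profile

With the usual conventions at the endpoints, define

$$D(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q},$$

$$F(s)=\max\{p-q:\ 0\le q\le p\le1,\ D(p\|q)\le s\}.$$

Up to normalization, $F$ is the inverse of Vajda's tight bound [14], which was parametrized by Fedotov, Harremoës, and Topsøe [8]. The estimate $F(s)\le\sqrt{s/2}$ is Pinsker's inequality. Put

$$\Omega_\sigma(t)=F(\sigma^2t)/\sigma\quad(\sigma>0),\qquad\Omega_0(t)=\sqrt{t/2}.$$

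These functions enter through a scalar differential equation. For $\sigma,r\ge0$ with $\sigma r\le\frac12$, let

$$G_r(x)=\tfrac14-\sigma^2(x-r)^2=\kappa+2\sigma^2rx-\sigma^2x^2,\qquad\kappa=\tfrac14-\sigma^2r^2\ge0 .$$

The function $f_r(x)=G_r(x)/x$ is decreasing for $x>0$.

**Lemma 3.1.** *There is a continuous, strictly increasing, concave function $X_r$ on $[0,\infty)$, smooth for $t>0$, with $X_r(0)=0$ and $X_r'=f_r(X_r)$. It satisfies*

$$X_r(t+t')-X_r(t)\le X_r(t')\le\sqrt{t'/2},\qquad\Omega_\sigma(t)=\max_rX_r(t).\tag{3.1}$$

*Moreover, $\Omega_\sigma(t)$ is continuous in $\sigma\ge0$, and*

$$\max\Big\{1-e^{-s},\ \tfrac12\sqrt{1-e^{-2s}}\Big\}\le F(s)\le\min\big\{1,\sqrt{s/2}\big\}.\tag{3.2}$$

*Proof.* For $\sigma=0$ take $X_r(t)=\sqrt{t/2}$. Let $\sigma>0$. For $p=\frac12+c\in(0,1]$, differentiation shows that

$$D(p\|p-y)=\int_0^y\frac{u\,du}{\frac14-(u-c)^2},\qquad0\le y<p.$$

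The integral increases from $0$ to $\infty$. With $c=\sigma r$, define $\sigma X_r(t)$ as the value of $y$ at which it equals $\sigma^2t$. Then $X_r'=f_r(X_r)$. Since $f_r$ decreases, $X_r$ is concave and hence subadditive. Also $(X_r^2)'=2G_r(X_r)\le\frac12$.

Replacing a negative $c$ by $-c$ decreases the integral. So the maximum defining $F$ is attained with $c\in[0,\frac12]$, which completes (3.1). The choices $c=\frac12$ and $c=0$ give the lower bounds in (3.2), and the upper bounds are now immediate. Finally, $F$ is continuous by (3.1), and $F(s)\sim\sqrt{s/2}$ as $s\to0$ by (3.2). This gives continuity in $\sigma$. ∎

The next lemma compares $X_r$ with the trapezoidal rule. For $0\le u<u'$ put

$$T_r(u,u')=\frac{G_r(u)+G_r(u')}{u+u'} .$$

**Lemma 3.2.** *If $\omega\ge1$ and $\theta\ge0$, then $T_r(\omega u+\theta,\omega u'+\theta)\le T_r(u,u')$. If $u=X_r(t)$ and $u'=X_r(t+\lambda)$, with $t\ge0$ and $\lambda>0$, then*

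$$\lambda T_r(u,u')\le\big(1+\tfrac12\lambda^2\sigma^4\big)(u'-u).$$

*Proof.* With $S=u+u'$ and $d=u'-u\le S$,

$$T_r=\frac{2\kappa}S+2\sigma^2r-\frac{\sigma^2}2\Big(S+\frac{d^2}S\Big).$$

This does not increase when $S$ and $d$ are multiplied by $\omega$, nor when $S\ge d$ is increased with $d$ fixed. That proves the first claim.

Write $X=X_r$ and $\psi=G_r(X)$. Since $(X^2)'=2\psi$ and $X''\le0$,

$$\psi''=2\sigma^2rX''-2\sigma^2\psi'\le4\sigma^4(X-r)X'\le2\sigma^4(X^2)'.$$

For $t>0$, the error formula for the trapezoidal rule gives

$$\lambda\big(\psi(t)+\psi(t+\lambda)\big)=2\int_t^{t+\lambda}\psi+\int_0^\lambda v(\lambda-v)\psi''(t+v)\,dv\le\big(1+\tfrac12\lambda^2\sigma^4\big)(u'^2-u^2).$$

Divide by $u+u'$. The case $t=0$ follows by continuity. ∎

### 3.2. The two-sided bound

The following energy estimate has no factor $1/(2-\lambda_j\sigma_+^2)$. The key is to measure distances from $\lambda_jg/2$ instead of from the origin.

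**Lemma 3.3.** *Let $\{e_j\}$ be admissible. Put $d_j=e_{j+1}-e_j$, $\mu_j=\frac12(e_j+e_{j+1})$, $h_j=\frac12\lambda_jg$, and $w=K^\dagger\varepsilon$. Then*

$$\|e_{j+1}\|^2-\|e_j\|^2-\lambda_j\langle g,d_j\rangle\le2\lambda_j\big(\langle g,\mu_j\rangle-\|K\mu_j\|^2\big)-\tfrac12\lambda_j\sigma_-^2\|d_j\|^2,\tag{3.3}$$

$$\|e_{j+1}-h_j\|^2-\|e_j-h_j\|^2\le\lambda_j\Big(\tfrac12\delta^2-\sigma_-^2\|e_j-\tfrac w2\|^2-\sigma_-^2\|e_{j+1}-\tfrac w2\|^2\Big).\tag{3.4}$$

*Proof.* Condition (2.4) reads $\langle e_{j+1},d_j\rangle\le\lambda_j\langle g,e_{j+1}\rangle-\lambda_j\langle Ke_j,Ke_{j+1}\rangle$. Insert $e_{j+1}=\mu_j+\frac12d_j$ in the first term on the right, and use

$$2\langle e_{j+1},d_j\rangle=\|e_{j+1}\|^2-\|e_j\|^2+\|d_j\|^2,\qquad\langle Ke_j,Ke_{j+1}\rangle=\|K\mu_j\|^2-\tfrac14\|Kd_j\|^2 .$$

By (2.2) and (2.3), $\|d_j\|^2-\frac12\lambda_j\|Kd_j\|^2\ge\frac12\lambda_j\sigma_-^2\|d_j\|^2$. This proves (3.3).

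The left-hand sides of (3.3) and (3.4) are equal. Since $g=Bw$ and $\|Kw\|\le\delta$,

$$\langle g,\mu_j\rangle-\|K\mu_j\|^2=\tfrac14\|Kw\|^2-\|K(\mu_j-\tfrac w2)\|^2\le\tfrac14\delta^2-\sigma_-^2\|\mu_j-\tfrac w2\|^2 .$$

The parallelogram law now gives (3.4). ∎

Define

$$\lambda_{\max}=\max_{j<k}\lambda_j,\qquad\Lambda_k=\frac12\Big(\lambda_{\max}+\sum_{j=0}^{k-2}|\lambda_{j+1}-\lambda_j|+\lambda_{k-1}\Big).$$

Then $\Lambda_k\ge\lambda_{\max}$, and $\Lambda_k=\lambda_0$ for nonincreasing parameters. We can now state the main result.

**Theorem 3.4.** *Let $0\le\sigma_-<\sigma_+$ and assume (2.3). For every $k\ge1$,*

$$\Omega_{\sigma_-}(\tau_k)-\frac2{\sigma_+}\ \le\ W_k\ \le\ \Omega_{\sigma_-}(\tau_k)+\Lambda_k\Big(\sigma_++\frac{\sigma_-}2\Big).\tag{3.5}$$

*If the $\lambda_j$ are nonincreasing, then $|W_k-\Omega_{\sigma_-}(\tau_k)|\le2.2/\sigma_+$. The lower bound already holds for $A=\operatorname{diag}(\sigma_+,\sigma_-,\sigma_+,\sigma_-)$, $M=I$, a suitable polytope $\mathcal C$, and $\bar b\in A(\mathcal C)$.*

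*Proof.* Write $\sigma=\sigma_-$.

*Upper bound.* Let $\{e_j\}$ be admissible with $\delta=1$. In the notation of Lemma 3.3, put

$$y_j=\|e_j-h_j\|,\qquad y_j'=\|e_{j+1}-h_j\|,\qquad r_j=\|\tfrac w2-h_j\|=\tfrac12\|(I-\lambda_jB)w\|.$$

Then $\sigma r_j\le\frac12\sigma\|w\|\le\frac12$. Let $\phi_j^\pm(x)=x^2\pm\lambda_jG_{r_j}(x)$. By (3.4) and the reverse triangle inequality,

$$\phi_j^-(y_j')\le\phi_j^+(y_j).\tag{3.6}$$

We construct a sequence that satisfies the opposite inequality. Set

$$r=\min_{j<k}r_j,\qquad\omega=1+\tfrac12\lambda_{\max}^2\sigma^4,\qquad\theta_j=\tfrac12\|g\|\Big(\lambda_{\max}+\sum_{i<j}|\lambda_{i+1}-\lambda_i|\Big),$$

$$U_j=\omega X_r(\tau_j)+\theta_j,\qquad U_j'=\omega X_r(\tau_{j+1})+\theta_j .$$

The number $\eta_j=r_j-r$ satisfies $0\le\eta_j\le\frac12\lambda_{\max}\|g\|\le\theta_j$, and $G_{r_j}(x)=G_r(x-\eta_j)$. Lemma 3.2 gives

$$\lambda_jT_r(U_j-\eta_j,U_j'-\eta_j)\le\lambda_jT_r\big(X_r(\tau_j),X_r(\tau_{j+1})\big)\le U_j'-U_j .$$

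Multiplying by $U_j+U_j'-2\eta_j\in(0,U_j+U_j']$, we get $\lambda_j\big(G_{r_j}(U_j)+G_{r_j}(U_j')\big)\le U_j'^2-U_j^2$. That is,

$$\phi_j^+(U_j)\le\phi_j^-(U_j').\tag{3.7}$$

We show by induction that $y_j\le U_j$ and $y_j'\le U_j'$ for $j<k$. First, $y_0=\frac12\lambda_0\|g\|\le U_0$. Suppose that $y_j\le U_j$. The polynomial $\phi_j^+$ has nonnegative coefficients, since $\lambda_j\sigma^2<1$. Hence (3.6) and (3.7) give $\phi_j^-(y_j')\le\phi_j^-(U_j')$. The function $\phi_j^-$ is strictly convex and $\phi_j^-(0)\le0\le\phi_j^-(U_j')$, so it is strictly increasing on $[U_j',\infty)$. Thus $y_j'\le U_j'$. If $j+1<k$, it follows that $y_{j+1}\le y_j'+\|h_{j+1}-h_j\|\le U_{j+1}$.

We conclude that

$$\|e_k\|\le U_{k-1}'+\|h_{k-1}\|=\omega X_r(\tau_k)+\Lambda_k\|g\|.$$

Here $X_r(\tau_k)\le\Omega_\sigma(\tau_k)$ and $\|g\|\le\sigma_+$. Since $\sigma X_r\le1$, we also have $(\omega-1)X_r\le\frac12\lambda_{\max}^2\sigma^3\le\frac12\Lambda_k\sigma$. This proves the upper bound.

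*Lower bound.* If $\sigma_+^2\tau_k<1$, the left-hand side of (3.5) is negative. Otherwise let $i<k$ be the last index with $\sigma_+^2\tau_i<1$. Choose $r$ such that $X=X_r$ satisfies $X(\tau_k)=\Omega_\sigma(\tau_k)$, and take

$$K=\operatorname{diag}(\sigma_+,\sigma),\qquad\varepsilon=(2\sqrt\kappa,\,2\sigma r),\qquad\|\varepsilon\|=1 .$$

Put $\pi_j=\min\{1,\sigma_+^2\tau_j\}$ and $e_j=(\pi_j\sqrt\kappa/\sigma_+,\ z_j)$, where

$$z_j=0\quad(j\le i),\qquad z_j=X(\tau_j-\tau_i+\lambda_{\max})-X(\lambda_{\max})\quad(j\ge i).$$

The first coordinate contributes

$$\frac{\kappa\pi_{j+1}}{\sigma_+^2}\big(\pi_{j+1}-\pi_j+\lambda_j\sigma_+^2(\pi_j-2)\big)\le-\lambda_j\kappa\pi_{j+1}$$

to the inner product in (2.4). This proves (2.4) for $j<i$. For $j\ge i$ we have $\pi_{j+1}=1$ and $0\le z_j<z_{j+1}$, so the whole inner product is at most

$$z_{j+1}\big(z_{j+1}-z_j-\lambda_jf_r(z_{j+1})\big).$$

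Let $t=\tau_j-\tau_i+\lambda_{\max}$. By (3.1), $z_{j+1}\le X(\tau_{j+1}-\tau_i)\le X(t)$. Concavity then gives

$$z_{j+1}-z_j\le\lambda_jf_r(X(t))\le\lambda_jf_r(z_{j+1}).$$

So the sequence is admissible. Using (3.1) again,

$$\|e_k\|\ge z_k\ge X(\tau_k)-X(\tau_i)-X(\lambda_{\max})\ge\Omega_\sigma(\tau_k)-\frac{1+1/\sqrt2}{\sigma_+}.$$

Lemma 2.1 turns this sequence into the stated example.

Finally, let the parameters be nonincreasing and put $\beta=\sigma_-/\sigma_+$. The last term of (3.5) is then at most $(2+\beta)/\big((1+\beta^2)\sigma_+\big)\le2.2/\sigma_+$. ∎

*Remark 3.5.* For fixed $\lambda$, the constant in (1.2) starts out like $\lambda k\sigma_1$ and tends to $\sigma_1/\sigma_n^2$. The leading term in (3.5) starts out like $\sqrt{\lambda k/2}$ and tends to $1/\sigma_n$. For $\sigma_-=0$, the bound on the norm given by (1.3) is asymptotically too large by the factor $(1-\lambda\sigma_1^2/2)^{-1/2}$.

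*Remark 3.6.* For a matrix of any rank and nonincreasing $\lambda_j\le2/\sigma_+^2$, we obtain

$$\|x_k-\bar x_k\|\le\big(\sqrt{\tau_k/2}+\lambda_0\sigma_+\big)\,\delta .$$

Hence, if $\bar x_k\to\bar x$, then $x_{k(\delta)}\to\bar x$ as $\delta\to0$ whenever $k(\delta)\to\infty$ and $\delta^2\tau_{k(\delta)}\to0$. The regularization term of [4, section 3.2] is not needed for this.

*Remark 3.7.* The scaled gradient projection method replaces $A^T$ in (2.1) by $SA^T$. If $S$ is positive diagonal and $\mathcal C$ is a product of closed intervals, then $S^{-1/2}x_j$ is the P-SIRT sequence for $AS^{1/2}$ and $S^{-1/2}\mathcal C$. Our upper bounds then hold for $\|S^{-1/2}(x_k-\bar x_k)\|$, with $K=M^{1/2}AS^{1/2}$.

### 3.3. The exact constant for $\lambda=1/\sigma_+^2$

For this standard parameter the additive gap can be closed.

**Theorem 3.8.** *Let $\lambda_j=1/\sigma_+^2$ for all $j$, and put $\beta=\sigma_-/\sigma_+$. For $\varphi\in[0,\pi/2]$ define*

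$$\vartheta_0=\beta\cos\varphi,\qquad\vartheta_{j+1}=\beta\cos\varphi+\frac{1-\beta^2}2\Big(\vartheta_j+\sqrt{\vartheta_j^2+\sin^2\varphi}\Big).$$

*Then, for every $k\ge1$,*

$$W_k=\frac1{\sigma_+}\max_\varphi\sqrt{\vartheta_{k-1}^2+\sin^2\varphi}.$$

*This value is attained with a polytope in $\mathbb R^4$.*

*Proof.* By scaling, assume $\sigma_+=\delta=1$. Put $q=1-\beta^2$ and

$$P=\big((B-\beta^2I)/q\big)^{1/2},\qquad Z=\big((I-B)/q\big)^{1/2}.$$

Then $P^2+Z^2=I$ and $P^2+\beta^2Z^2=B$. For $w=K^\dagger\varepsilon$ we have $\|Pw\|^2+\beta^2\|Zw\|^2\le1$. Choose $\varphi$ with $\|Pw\|\le\sin\varphi$ and $\beta\|Zw\|\le\cos\varphi$.

For an admissible sequence put $p_j=\|Pe_j\|$ and $z_j=\|Ze_j\|$. Since $v_j=qZ^2e_j+(P^2+\beta^2Z^2)w$, condition (2.4) implies

$$p_{j+1}^2+z_{j+1}^2\le p_{j+1}\sin\varphi+z_{j+1}(qz_j+\beta\cos\varphi).$$

Suppose that $qz_j+\beta\cos\varphi\le\vartheta_j$, which is true for $j=0$. Then $(p_{j+1},z_{j+1})$ lies in the disc whose diameter joins $0$ and $(\sin\varphi,\vartheta_j)$. Therefore

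$$\|e_{j+1}\|\le\sqrt{\vartheta_j^2+\sin^2\varphi},\qquad z_{j+1}\le\hat z_{j+1}:=\tfrac12\Big(\vartheta_j+\sqrt{\vartheta_j^2+\sin^2\varphi}\Big).$$

The second inequality continues the induction, and the first gives the upper bound.

For equality take $K=\operatorname{diag}(1,\beta)$ and $\varepsilon=(\sin\varphi,\cos\varphi)$. Let $e_j=(\frac12\sin\varphi,\hat z_j)$ for $0<j<k$, and $e_k=(\sin\varphi,\vartheta_{k-1})$. Then $v_j=(\sin\varphi,\vartheta_j)$, and (2.4) holds with equality. Apply Lemma 2.1. ∎

For $\sigma_-=0$ the maximum is at $\varphi=\pi/2$. For $k=1,2,3,4$ this gives $\sigma_+W_k\approx1,\ 1.118,\ 1.286,\ 1.448$, where the bound from [3] gives $1,2,3,4$.

### 3.4. Dependence on the spectrum of the noise

Much of the noise may lie along singular vectors that the iteration has hardly reached. Let $\sigma_i$ and $u_i$ be the nonzero singular values and the corresponding left singular vectors of $K$. Define $\mathcal N_k\ge0$ by

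$$\mathcal N_k^2=\tau_k\sum_i\frac{4\tau_k\sigma_i^2}{1+4\tau_k\sigma_i^2}\,(u_i^T\varepsilon)^2 .$$

**Theorem 3.9.** *Let $\|K\|\le\sigma_+$ and $2/\sigma_+^2\ge\lambda_0\ge\lambda_1\ge\dots>0$. For every nonempty closed convex set $\mathcal C$,*

$$\max_{j\le k}\|x_j-\bar x_j\|\le\big(1+3\sqrt{\lambda_0/\tau_k}\big)\,\mathcal N_k\le4\,\mathcal N_k .$$

*Conversely, given $K$, $\varepsilon$, and $k$, one can append three unknowns and two noise-free equations, preserving $\mathcal N_k$ and the norm bound, so that $\|x_k-\bar x_k\|\ge\mathcal N_k/4$ for a suitable polytope, initial vector, and exact data.*

*Proof.* We use the preceding lemmas with $\sigma_-=0$. Put $\tau=\tau_k$, $\alpha=1/(4\tau)$, and $x_\alpha=(B+\alpha I)^{-1}g$. Then

$$\gamma:=\langle g,x_\alpha\rangle=\|Kx_\alpha\|^2+\alpha\|x_\alpha\|^2=\mathcal N_k^2/\tau .$$

Completing the square gives $\langle g,\mu\rangle-\|K\mu\|^2\le\gamma/4+\alpha\|\mu\|^2$ for all $\mu$.

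Let $R=\max_{j\le k}\|e_j\|$ be attained at $j=\ell\ge1$. Summation by parts and monotonicity of the parameters give

$$\sum_{j<\ell}\lambda_j\langle g,d_j\rangle=\lambda_{\ell-1}\langle g,e_\ell\rangle+\sum_{j=1}^{\ell-1}(\lambda_{j-1}-\lambda_j)\langle g,e_j\rangle\le\lambda_0\|g\|R .$$

Summing (3.3) over $j<\ell$ thus yields $R^2\le\lambda_0\|g\|R+\frac12\mathcal N_k^2+\frac12R^2$. Hence $R\le\mathcal N_k+2\lambda_0\|g\|$. The upper bound follows from $\lambda_0^2\|g\|^2\le\lambda_0^2(\sigma_+^2+\alpha)\gamma\le\frac94\lambda_0\gamma$.

For the converse, append a zero column to $K$ and put $e_j=(\tau_j/\tau)\,(x_\alpha/8,\ \mathcal N_k/4)$. The inner product in (2.4) equals

$$\frac{\lambda_j\tau_{j+1}}\tau\Big(\frac{\alpha\|x_\alpha\|^2}{16}+\frac{\tau_j}\tau\,\frac{\|Kx_\alpha\|^2}{64}+\frac\gamma{16}-\frac\gamma8\Big)\le0 .$$

Apply Lemma 2.1. ∎

*Remark 3.10.* If the weighted noise is white, $\mathbb E\,\varepsilon\varepsilon^T=\eta^2I$, the theorem gives

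$$\mathbb E\|x_k-\bar x_k\|^2\le16\,\eta^2\tau_k\operatorname{tr}\big(B(B+\alpha I)^{-1}\big),\qquad\alpha=1/(4\tau_k).$$

The trace is the effective dimension used in learning theory [1]. It replaces the number $m$ of measurements, which enters bounds based on $\delta$ alone.

## 4. Nonnegativity constraints

The polytopes of Lemma 2.1 are specially constructed, so one might expect a smaller constant for the orthant. We show that asymptotically this is not so. Let $W_k^+\le W_k$ be the best constant when $\mathcal C=\mathbb R^n_+$, with $n$ arbitrary.

**Lemma 4.1.** *Let all eigenvalues of $B$ lie in the open interval $(\sigma_-^2,\sigma_+^2)$, and let the $Q_j$ be diagonal matrices with entries in $\{0,1\}$. If $e_0=0$ and $e_{j+1}=Q_jv_j$, with $v_j$ as in (2.4), then $\|e_k\|\le W_k^+\|\varepsilon\|$.*

*Proof.* Let $P_+$ be the projection onto the orthant. Consider first the forced iteration

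$$x_{j+1}=P_+\big(x_j-\lambda_j(Bx_j-K^T\epsilon+a_j)\big),\qquad x_0=0,\tag{4.1}$$

for $\epsilon=0$ and for $\epsilon=\varepsilon$. Fix $R>\max_{j<k}\|v_j\|$. Choose the vectors $a_j$ successively so that, for $\epsilon=0$, the argument of $P_+$ is $R(2Q_j-I)\mathbf 1$. By induction, the arguments in the two runs differ by $v_j$, and their projections differ by $Q_jv_j=e_{j+1}$.

We now generate the forcing by additional unknowns. Let $\Delta$ be a $k\times k$ diagonal matrix with distinct diagonal entries in $(\sigma_-,\sigma_+)$. Put $\rho_0=\mathbf 1$ and $\rho_{j+1}=(I-\lambda_j\Delta^2)\rho_j$. The vector $\rho_j$ lists the values of a polynomial of exact degree $j$ at $k$ distinct points. Hence $\rho_0,\dots,\rho_{k-1}$ are linearly independent, and there is a matrix $E$ with $E^T\rho_j=a_j$ for $j<k$. For $\eta>0$ take $M=I$ and

$$A_\eta=\begin{pmatrix}K&0\\\eta E&\Delta\end{pmatrix},\qquad\bar b=A_\eta\begin{pmatrix}0\\y_*\end{pmatrix},\qquad\delta b=\begin{pmatrix}\varepsilon\\0\end{pmatrix},$$

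with initial vector $(x_0,y_0)=(0,\ y_*+\eta^{-1}\Delta^{-1}\mathbf 1)$.

If $y$ is left unconstrained, then $x_j$ and $y_j-y_*$ do not depend on $y_*$. So for each $\eta$ we can choose $y_*>0$ large enough that the constraint $y\ge0$ is inactive in both runs up to step $k$. The $x$-components then obey (4.1) with $a_j$ replaced by $E^T\rho_j^\eta$, where $\rho_j^\eta=\eta^2Ex_j+\eta\Delta(y_j-y_*)$ satisfies

$$\rho_0^\eta=\mathbf 1,\qquad\rho_{j+1}^\eta=(I-\lambda_j\Delta^2)\rho_j^\eta+\eta^2E(x_{j+1}-x_j).$$

As $\eta\to0$, the $x$-components of both runs therefore converge to those of (4.1). For small $\eta$, the matrix $A_\eta$ satisfies (2.2). The claim follows. ∎

**Theorem 4.2.** *Let $k$, $\sigma_\pm$, and $\{\lambda_j\}$ vary subject to (2.3), with $\sigma_+^2\Lambda_k$ bounded (as it is for nonincreasing parameters). If $\sigma_+^2\tau_k\to\infty$ and $\sigma_-^2\tau_k\to s\in[0,\infty)$, then*

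$$W_k^+/\Omega_{\sigma_-}(\tau_k)\to1 .$$

*Proof.* Multiply $K$ by $\sqrt{\tau_k}$, divide $x$ by $\sqrt{\tau_k}$, and divide the $\lambda_j$ by $\tau_k$. The ratio is unchanged, so we may assume $\tau_k=1$. Then $\sigma_+\to\infty$, $\sigma_-\to\sqrt s$, and $\lambda_{\max}\to0$. By Theorem 3.4 and the continuity in Lemma 3.1, it suffices to prove $\liminf W_k^+\ge\Omega_\sigma(1)$ for each fixed $\sigma>\sqrt s$.

*Step 1: a scalar problem with a variable coefficient.* Choose $X=X_r$ with $X(1)=\Omega_\sigma(1)$, and put $(\varepsilon_1,\varepsilon_2)=(2\sqrt\kappa,2\sigma r)$. Consider

$$z'=\alpha(t)\big(\varepsilon_1-\alpha(t)z\big)+\sigma(\varepsilon_2-\sigma z),\qquad z(0)=0.\tag{4.2}$$

For $t_0>0$ and $\alpha(t)=\sqrt\kappa/X(t+t_0)$, the function $X(t+t_0)$ solves the differential equation. The distance between two solutions is nonincreasing, so $z(1)\ge X(1)-X(t_0)$.

Fix $\gamma>0$. Take $t_0$ small and approximate $\alpha$ uniformly by step functions. This yields a coefficient with constant values $\alpha_l$ on $I_l=[(l-1)/N,l/N)$, $1\le l\le N$, for which $z(1)>\Omega_\sigma(1)-\gamma$.

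*Step 2: a fixed matrix with slack variables.* For $L>0$ and $x=(z,p,q_1,\dots,q_N)$ define

$$K_Lx=(Lp,\ \sigma z,\ S_1,\dots,S_N),\qquad S_l=\sqrt L\,(Lp-\alpha_lz-Lq_l).$$

Let $\varepsilon=(\varepsilon_1,\varepsilon_2,0,\dots,0)$, a unit vector. Solving for $x$ shows that $\|K_L^{-1}\|\to1/\sigma$ as $L\to\infty$.

Define a path $x^L(t)$, starting at $0$, as follows. At the beginning of $I_l$ set $q_l$ to zero. During $I_l$ follow the gradient flow of $\frac12\|K_Lx-\varepsilon\|^2$ in the subspace $V_l=\{q_l=0\}$. We claim that $x^L(1)\to(z(1),0,\dots,0)$.

Parametrize $V_l$ as $x=J_L(z,S)$, by means of

$$Lp=\alpha_lz+S_l/\sqrt L,\qquad Lq_i=Lp-\alpha_iz-S_i/\sqrt L .$$

Then $J_L(z,S)\to(z,0,\dots,0)$, and $K_LJ_L$ converges to the injective map $(z,S)\mapsto(\alpha_lz,\sigma z,S)$. So the minimizer $J_L(K_LJ_L)^\dagger\varepsilon$ on $V_l$ tends to the point of the $z$-axis with

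$$z=\frac{\alpha_l\varepsilon_1+\sigma\varepsilon_2}{\alpha_l^2+\sigma^2}.$$

This is the equilibrium of (4.2) on $I_l$. Let $\Pi$ be the orthogonal projector onto the $z$-axis. The Hessian $H_L$ on $V_l$ satisfies

$$H_L^{-1}=J_L\big((K_LJ_L)^TK_LJ_L\big)^{-1}J_L^T\to(\alpha_l^2+\sigma^2)^{-1}\Pi .$$

For $t>0$ the function $u\mapsto e^{-t/u}$ extends continuously by $0$ at $u=0$. Hence $e^{-tH_L}\to e^{-t(\alpha_l^2+\sigma^2)}\Pi$. The claim follows by induction on $l$.

*Step 3: discretization.* Fix $L$ so large that $\|x^L(1)\|>\Omega_\sigma(1)-\gamma$ and the smallest singular value of $K_L$ exceeds $\sqrt s$. Eventually all singular values of $K_L$ lie in $(\sigma_-,\sigma_+)$.

In Lemma 4.1 take $K=K_L$, and let $Q_j$ annihilate just the coordinate $q_l$ when $\tau_j\in I_l$. The first step in $I_l$ sets $q_l$ to zero and changes the other coordinates by $O(\lambda_{\max})$. The remaining steps in $I_l$ are Euler steps for the linear flow in $V_l$. Since $K_L$ is fixed and $\lambda_{\max}\to0$, we get $e_k\to x^L(1)$. Thus $\liminf W_k^+\ge\Omega_\sigma(1)-\gamma$, and $\gamma$ was arbitrary. ∎

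*Remark 4.3.* Let $\xi\approx1.2564$ be the positive root of $e^\xi=1+2\xi$. It is the unique maximizer of $(1-e^{-x})/\sqrt x$, whose maximum is $c_0\approx0.6382$. Take $\sigma_-=0$ and a fixed $\lambda\le1/\sigma_+^2$. Without constraints the best constant is (cf. [6])

$$\max_{0<\sigma\le\sigma_+}\frac{1-(1-\lambda\sigma^2)^k}\sigma\sim c_0\sqrt{\lambda k}.$$

In contrast, $W_k^+\sim W_k\sim\sqrt{\lambda k/2}$. So nonnegativity raises the asymptotic worst case by the factor $1/(\sqrt2c_0)\approx1.108$, and no convex constraint raises it by more.

## 5. Choice of relaxation parameters

By Theorem 3.4, a nonincreasing strategy affects the leading term of $W_k$ only through $\tau_k$. We apply the theorem to the two diminishing strategies of [4], [6].

For $j\ge2$ let $\zeta_j$ be the root in $(0,1)$ of $(2j-1)y^{j-1}=1+y+\dots+y^{j-2}$. This root is unique and increases with $j$ [6, Propositions 2.3 and 2.4]. Both strategies take $\lambda_0=\lambda_1=\sqrt2/\sigma_+^2$, and for $j\ge2$

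$$\Psi_1:\quad\lambda_j=\frac{2(1-\zeta_j)}{\sigma_+^2},\qquad\qquad\Psi_2:\quad\lambda_j=\frac{2(1-\zeta_j)}{\sigma_+^2(1-\zeta_j^j)^2}.$$

The second sequence is not monotone, since $\sigma_+^2\lambda_2=27/16>\sqrt2$.

**Corollary 5.1.** *Let $\sigma_-=0$. As $k\to\infty$,*

$$\Psi_1:\quad\sigma_+W_k\sim\sqrt{\xi\log k},\qquad\qquad\Psi_2:\quad\sigma_+W_k\sim c_0^{-1}\sqrt{\log k},$$

*where $\sqrt\xi\approx1.121$ and $c_0^{-1}\approx1.567$. The same relations hold for $W_k^+$.*

*Proof.* Differentiation shows that $\zeta_j$ maximizes $\chi_j(y)=(1-y^j)^2/(1-y)$ on $[0,1)$. The maximum exceeds $1$ and increases with $j$. Hence both strategies satisfy (2.3) and decrease for $j\ge2$, so $\sigma_+^2\Lambda_k$ is bounded.

For $0<x\le j$, the function $\chi_j(1-x/j)/j$ is at most $\min\{x,1/x\}$, and it converges locally uniformly to $(1-e^{-x})^2/x$. Therefore $j(1-\zeta_j)\to\xi$ and $\chi_j(\zeta_j)/j\to c_0^2$. It follows that $\sigma_+^2\tau_k\sim2\xi\log k$ for $\Psi_1$, and $\sigma_+^2\tau_k\sim2c_0^{-2}\log k$ for $\Psi_2$. Apply Theorems 3.4 and 4.2. ∎

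The bounds [4, (5.5) and (5.6)] for these strategies are of order $k/\sigma_n$, and the one for $\Psi_2$ is the smaller. The actual worst cases grow only like $\sqrt{\log k}$, and for large $k$ they are ordered the other way.

## Conclusion

For nonincreasing relaxation parameters in the range (2.3), we have determined the worst-case noise amplification of P-SIRT up to $2.2/\sigma_+$, uniformly in the iteration number and without a rank assumption. For $\lambda=1/\sigma_+^2$ we have determined it exactly. In the regime of Theorem 4.2, nonnegativity constraints have the same leading term as general convex constraints.

Our extremal problems depend on $k$, and those for the orthant use large matrices with entries of both signs. We do not know whether the constant $1/\sqrt2$ can be lowered for the orthant when the matrix is entrywise nonnegative, as in tomography.
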